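\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Resilience Made Efficient: Optimal Robust Mean Estimation\\
in Strongly Convex Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean estimation in a general norm when an $\alpha$ fraction of the
data is good and the rest is arbitrary. Steinhardt, Charikar and Valiant gave
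an efficient algorithm with error $\oo(\sigma\sqrt{\kappa/\gamma}/\alpha)$,
assuming that the good points have variance $\sigma^2$, that the norm is
$\gamma$-strongly convex, and that quadratic forms can be maximized over the
dual ball to within a factor $\kappa$. We show that either assumption on the
norm suffices by itself, and in both cases we obtain the $1/\sqrt{\alpha}$ rate
that they left open. Without strong convexity the error is
$\oo(\sigma\sqrt{\kappa/\alpha})$. Without quadratic maximization it is
$\oo(\sigma/\sqrt{\gamma\alpha})$, even if the norm is only available through
an oracle and the good points are merely resilient. For resilient data this
bound is optimal, up to an absolute constant and jointly in $\gamma$ and
$\alpha$, among all algorithms that make polynomially many oracle calls. The
proofs combine a description of bounded-variance cores as local maxima with a
recursive random partition of the data.
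\end{abstract}

\section{Introduction}

What does an algorithm need to know about a norm in order to estimate a mean
robustly in that norm? For the Euclidean norm, efficient estimators with
optimal error are known even when most of the data is adversarial
\cite{CMY20,DKKLT21}. They rest on eigenvector computations, which have no
counterpart in a general norm. In this paper we show that, for a strongly
convex norm, it is enough to be able to evaluate the norm and a subgradient.

We work with the game of Steinhardt, Charikar and Valiant \cite{SCV18}. Alice
hides a good set $S\subseteq[n]$, with $|S|\ge\alpha n$, among points
$x_1,\dots,x_n\in\bR^d$ that are otherwise of her choosing. Bob sees the points
and wants to approximate the mean $\mu$ of $S$ in a norm $\|\cdot\|$. Since
Alice can plant about $1/\alpha$ translates of $S$, Bob may answer with a list
of $\oo(1/\alpha)$ candidates. He is promised that $S$ has bounded moments,
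measured against the dual norm $\|\cdot\|_*$.

\begin{definition}[Bounded moments]
A set $S$ with mean $\mu$ has \emph{$r$th moments bounded by $\sigma$} if
\[
\frac1{|S|}\sum_{i\in S}|\ip{x_i-\mu}{v}|^r\le\sigma^r\|v\|_*^r
\quad\text{for all }v\in\bR^d .
\]
For $r=2$ we say that $S$ has \emph{variance at most $\sigma^2$}.
\end{definition}

The weakest case, $r=1$, is the resilience criterion of \cite{SCV18}. Call $S$
\emph{$(\sigma,\frac12)$-resilient} if the mean of any half or more of its
points is within $\sigma$ of $\mu$. Such a set has $1$st moments bounded by
$3\sigma$, and $1$st moments bounded by $\sigma$ imply
$(2\sigma,\frac12)$-resilience \cite[Section 3]{SCV18}.

Resilience lets Bob win in any norm if he has exponential time. To make him
efficient, \cite{SCV18} impose two conditions on the norm.

\begin{definition}[Conditions on the norm]\label{def:norm}
A norm is \emph{$\gamma$-strongly convex}, for $\gamma\in(0,1]$, if
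\begin{equation}\label{eq:sc}
\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)\ge\|x\|^2+\gamma\|y\|^2
\quad\text{for all }x,y .
\end{equation}
It is \emph{$\kappa$-approximable} if linear functions can be maximized in
polynomial time over some convex set $\sP$ of positive semidefinite matrices
that satisfies
\begin{equation}\label{eq:kappa}
\max_{\|v\|_*\le1}v^\top Bv\le\max_{M\in\sP}\ip{B}{M}
\le\kappa\max_{\|v\|_*\le1}v^\top Bv\quad\text{for all }B\succeq0 .
\end{equation}
\end{definition}

The main algorithmic theorem of \cite{SCV18} concerns a set $S$ with variance
at most $\sigma^2$ in a $\kappa$-approximable norm. It gives error
$\oo(\sigma\sqrt{\kappa\epsilon})$ when $\alpha=1-\epsilon\ge\frac34$. For
general $\alpha$ it needs strong convexity as well, and gives error
$\oo(\sigma\sqrt{\kappa/\gamma}/\alpha)$ with probability $\Omega(\alpha)$. Its
authors leave open whether $1/\alpha$ can be improved to $1/\sqrt\alpha$.

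We obtain this improvement twice, each time discarding one of the two
conditions. Section~\ref{sec:intro-sc} discards approximability,
Section~\ref{sec:intro-kappa} discards strong convexity, and
Section~\ref{sec:intro-lower} gives lower bounds. For $\alpha<\frac34$ the
errors compare as follows, up to absolute constants.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Norm & Good set & \cite{SCV18} & This paper\\
\hline
both conditions & bounded variance & $\sigma\sqrt{\kappa/\gamma}/\alpha$
 & $\sigma\sqrt{\min(\kappa,1/\gamma)/\alpha}$\\
both conditions & resilient & $\sigma\sqrt{\kappa}/(\gamma\alpha)$
 & $\sigma/\sqrt{\gamma\alpha}$\\
strongly convex only & resilient & no efficient bound
 & $\sigma/\sqrt{\gamma\alpha}$ (optimal)\\
approximable only & bounded variance & no efficient bound
 & $\sigma\sqrt{\kappa/\alpha}$\\
$\ell_p$, $1\le p\le2$ & resilient & $\sigma/((p-1)\alpha)$
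 & $\sigma/\sqrt\alpha$\\
\hline
\end{tabular}
\end{center}

\subsection{Recovery from Strong Convexity Alone}\label{sec:intro-sc}

An \emph{oracle} for a norm takes $x$ and returns a vector $v$ with
$\|v\|_*\le1$ and $\ip xv=\|x\|$. Thus it maximizes \emph{linear} functions over
the dual ball, where \eqref{eq:kappa} asks for quadratic ones. Throughout, we
use real arithmetic and treat eigendecompositions and Gaussian or uniform
sampling as polynomial-time operations. Running times are in expectation,
while the number of oracle calls is polynomial in the worst case. Algorithms
are told the parameters $\alpha\in(0,1)$, $\sigma>0$, $r$, and $\gamma$ or
$\kappa$. All hidden constants are absolute. Here is our main result.

\begin{theorem}\label{thm:main}
Let $\|\cdot\|$ be a $\gamma$-strongly convex norm given by an oracle. Suppose
that $|S|\ge\alpha n$ and that $S$ has $r$th moments bounded by $\sigma$, where
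$r\in[1,2]$. Then a randomized $\mathrm{poly}(n,d)$-time algorithm outputs at
most $4/\alpha$ points, one of which, with probability at least $\frac23$,
satisfies
\[
\|\hat\mu-\mu\|=\oo\big(\sigma\,(\xi^{1/2}+\xi^{1-1/r})\big),
\qquad\text{where }\ \xi=\frac{1-\alpha}{\gamma\alpha}.
\]
If $\alpha\ge\frac34$, it outputs a single point.
\end{theorem}

For a resilient set the error is $\oo(\sigma/\sqrt{\gamma\alpha})$. A random
element of the list achieves this with probability at least $\alpha/6$, which is
the form of guarantee used in \cite{SCV18}. For bounded variance and
$\alpha=1-\epsilon\ge\frac34$, the error is $\oo(\sigma\sqrt{\epsilon/\gamma})$.

\subsection{Recovery without Strong Convexity}\label{sec:intro-kappa}

When \eqref{eq:kappa} is available, no assumption on the geometry is needed.

\begin{theorem}\label{thm:kappa}
Let $\|\cdot\|$ be any $\kappa$-approximable norm. Suppose that
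$|S|\ge\alpha n$ and that $S$ has variance at most $\sigma^2$. Then a randomized
polynomial-time algorithm outputs at most $4/\alpha$ points, one of which, with
probability at least $\frac23$, satisfies
$\|\hat\mu-\mu\|=\oo(\sigma\sqrt{\kappa/\alpha})$.
\end{theorem}

\paragraph{Applications.}
For $p\in(1,2]$, the $\ell_p$-norm and the Schatten $p$-norm are
$(p-1)$-strongly convex \cite{BCL94}, so Theorem~\ref{thm:main} applies to both.
For $\ell_p$ we can also remove the dependence on $p$. By
Corollary~\ref{cor:lp}, resilience gives error $\oo(\sigma/\sqrt\alpha)$
uniformly over $p\in[1,2]$, including the endpoint $p=1$.

\subsection{Matching Lower Bounds}\label{sec:intro-lower}

The term $\sigma\sqrt\xi$ in Theorem~\ref{thm:main} is necessary throughout the
range of parameters.

\begin{theorem}\label{thm:lower}
Fix $\gamma\in(0,1]$, a rational $\alpha\in(0,1)$ and an integer $L$. Consider
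any randomized algorithm that makes $\mathrm{poly}(n,d)$ oracle calls and outputs
at most $L$ points. There are a $\gamma$-strongly convex norm, a $\sigma>0$, and
a dataset containing a set $S$ of size $\alpha n$ with $1$st moments bounded by
$\sigma$, such that with probability at least $0.9$ every output satisfies
\[
\|\hat\mu-\mu\|\ge\frac{\sigma}{24}\sqrt{\frac{1-\alpha}{\gamma\alpha}} .
\]
Unless $\frac\alpha8<\gamma<\frac1{49}$, the set $S$ even has variance at most
$\sigma^2$.
\end{theorem}

For $r=1$, the remaining term in Theorem~\ref{thm:main} is an additive
$\oo(\sigma)$, which matters only when $\alpha=1-\epsilon$ is close to $1$. A
single estimate cannot avoid it. Indeed, place $(1-\epsilon)n$ points at $0$ and
$\epsilon n$ points at $\sigma/(2\epsilon)$ on the line. The first group and the
whole dataset are both valid choices of $S$, and their means differ by
$\sigma/2$. So Theorem~\ref{thm:main} is tight under resilience.

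Under bounded variance it is tight outside the window
$\frac\alpha8<\gamma<\frac1{49}$, which is empty for $\alpha\ge\frac16$. We do
not determine the optimal error inside that window. Nor do we prove that the
term $\xi^{1-1/r}$ is optimal for $1<r<2$, or that Theorem~\ref{thm:kappa} is
optimal jointly in $\kappa$ and $\alpha$.

\subsection{Summary, Technical Highlights, and Roadmap}

Our results rest on two ideas. The first is a way to extract a
bounded-variance core from vectors $a_1,\dots,a_m$. Maximize
$\|\sum_iu_ia_i\|^2-t^2\|u\|_2^2$ over the cube. By strong convexity, the
coordinates that do not reach the boundary form a core. Only local optimality
is used, so the core can be found by local search. If the core is small, then
$u$ itself exhibits a direction with a large \emph{first} moment. One factor of
$1/\sqrt\gamma$ therefore pays both for the search and for the passage from
first to second moments. Doing these in separate steps would cost $1/\gamma$.

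The second idea is to use such a direction to cut the data at a random
threshold, and to recurse on both sides. A cut can be analyzed through first
moments alone. On a piece with $m$ points we tolerate a first moment of order
$\sigma(n/m)^{1/4}$. The damage done to $S$ at different scales then forms a
convergent series, and no factor of $\log(1/\alpha)$ appears.

\paragraph{Roadmap.}
Section~\ref{sec:core} constructs cores. Section~\ref{sec:alg} proves
Theorems~\ref{thm:main} and~\ref{thm:kappa}, Section~\ref{sec:lower} proves
Theorem~\ref{thm:lower}, and Section~\ref{sec:app} treats $\ell_p$-norms. Two
routine lemmas are proved in the appendices. We have not optimized constants or
running times, and the polynomial in Theorem~\ref{thm:main} is large.

\subsection{Related Work}

The closest work is \cite{SCV18}, whose bound for small $\alpha$ is the best we
know of for general norms. In the Euclidean norm, the problem was introduced in
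\cite{CSV17}. The rate $\sigma/\sqrt\alpha$ was shown to be necessary in
\cite{DKS18}, and fast algorithms attain it \cite{CMY20,DKKLT21} or come within a
logarithm of it \cite{DKK20,DKKLT22}. The filter of \cite{DKKPP22} handles a
sparsity-inducing norm, with error $\alpha^{-\oo(1/k)}$ under certifiably bounded
$k$th moments.

Splitting along one-dimensional projections and recursing is the multifilter
idea of \cite{DKS18,DKK20}. The bounded-variance multifilter uses overlapping
pieces and loses a factor of $\log(1/\alpha)$. Our pieces are disjoint and
random, as in the padded decompositions used in \cite{CSV17}. A threshold that
grows as the remaining mass shrinks appears in \cite{DKKLT21}.
Lemma~\ref{lem:test-kappa} and Section~\ref{sec:small-eps} adapt the filtering
and downweighting arguments of \cite{DKKLMS16,SCV18}.

The existence of cores is due to \cite{SCV18}, and is closely related to the
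factorization theory of Maurey \cite{Mau74}. Tropp \cite{Tro09} made such
factorizations algorithmic for $\ell_2$ and $\ell_1$. Bhattiprolu, Lee and Naor
\cite{BLN21} study which norms admit approximate quadratic maximization. They
show that a bounded type-$2$ constant of the dual norm, which is implied by
strong convexity, does not suffice. See \cite{HT26} for recent work on $\ell_p$
with $p>2$, which our theorems do not address.

Our local search borrows several known devices. Second-order optimality
conditions were used for quadratic maximization over $\ell_p$-balls in
\cite{Nes98}. Following the top eigenvector of a Hessian is as in \cite{Sub21},
freezing coordinates at the boundary of a cube is as in \cite{Ban10,LM12}, and
Gaussian smoothing is standard \cite{NS17}. Hiding a random feature of a convex
body from an oracle is also a standard method; see \cite{BGKKLS01}.

\section{Cores as Local Maxima: Finding Bounded Variance with an Oracle}
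\label{sec:core}

For $a_1,\dots,a_m\in\bR^d$ we write $Au=\sum_iu_ia_i$. For $J\subseteq[m]$ we
put
\begin{equation}\label{eq:op}
\|A_J\|_\op=\max_{\|z\|_2\le1}\Big\|\sum_{i\in J}z_ia_i\Big\|
=\max_{\|v\|_*\le1}\Big(\sum_{i\in J}\ip{a_i}{v}^2\Big)^{1/2}.
\end{equation}
The two expressions agree by duality. In the same way,
\begin{equation}\label{eq:first}
\max_{u\in[-1,1]^m}\|Au\|=\max_{\|v\|_*\le1}\sum_{i=1}^m|\ip{a_i}{v}| .
\end{equation}
In this section the norm is $\gamma$-strongly convex.

\subsection{Warm-Up: Existence of a Core}

We first show the idea without regard to running time. It gives a short proof of
the core theorem of \cite{SCV18}. At $\epsilon=\frac12$ the variance is
$4\sigma^2/\gamma$, where they obtain $32\sigma^2/\gamma$.

\begin{proposition}\label{prop:exist}
Let $S$ have $1$st moments bounded by $\sigma$, and let $\epsilon\in(0,1)$. Then
some $J\subseteq S$ with $|J|\ge(1-\epsilon)|S|$ satisfies
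$\frac1{|J|}\sum_{i\in J}\ip{x_i-\mu}{v}^2\le
\frac{\sigma^2}{\gamma\epsilon(1-\epsilon)}\|v\|_*^2$ for all $v$.
\end{proposition}

\begin{proof}
Identify $S$ with $[m]$, and let $a_i=x_i-\mu$ and $t^2=\sigma^2m/\epsilon$. Let
$u$ maximize $\|Au\|^2-t^2\|u\|_2^2$ over $[-1,1]^m$, and let
$J=\{i:|u_i|<1\}$. The maximum is nonnegative, and $\|Au\|\le\sigma m$ by
\eqref{eq:first}. Hence $m-|J|\le\|u\|_2^2\le\sigma^2m^2/t^2=\epsilon m$.

If $z$ is small and supported on $J$, then $u\pm z$ are both feasible. By
\eqref{eq:sc}, their average objective value exceeds that of $u$ by at least
$\gamma\|Az\|^2-t^2\|z\|_2^2$. This quantity must be at most $0$. So
$\|A_J\|_\op^2\le t^2/\gamma$, and \eqref{eq:op} finishes the proof.
\end{proof}

\subsection{Efficient Construction}

The efficient version makes no assumption on the vectors, which will later
include outliers.

\begin{proposition}\label{prop:search}
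Given $a_1,\dots,a_m$, numbers $t,\delta>0$ and an oracle for the norm, one can
compute $J\subseteq[m]$ and $u\in[-2,2]^m$ in time $\mathrm{poly}(m,d,1/\delta)$
such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:search}
\|A_J\|_\op\le t\sqrt{5/\gamma},\qquad
\|u\|_2^2\ge m-|J|,\qquad
\|Au\|\ge\tfrac t2\|u\|_2 .
\end{equation}
\end{proposition}

The norm need not be differentiable, so we smooth it. The following facts are
verified in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
Suppose that $\|a_i\|\le\sqrt m$ for all $i$. Let $s=1/(2m^{3/2})$, let $g$ be a
standard Gaussian vector in $\bR^m$, and define $f(u)=\bE\|A(u+sg)\|^2$ and
$H(u)=\frac12\nabla^2f(u)$. For all $u\in[-2,2]^m$ and $\|z\|_2=1$:
\begin{enumerate}
\item[(a)] $\sqrt{f(u)}\le\|Au\|+\frac12\le3m^{3/2}$.
\item[(b)] $z^\top H(u)z\ge\gamma\|Az\|^2$.
\item[(c)] The third derivative of $f$ at $u$ along $z$ is at most $180m^8$ in
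absolute value.
\item[(d)] Both $f(u)$ and $H(u)$ (in spectral norm) can be estimated to within
$\zeta$, with failure probability $\delta$, in time
$\mathrm{poly}(m,d,1/\zeta,1/\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Rescale so that $t=1$. Suppose first that $\|a_k\|>\sqrt m$ for some $k$. Let
$v$ be the oracle's answer at $a_k$, and let $u_i\in\{\pm1\}$ be the sign of
$\ip{a_i}{v}$. Then $\|Au\|\ge\sum_i|\ip{a_i}{v}|\ge\sqrt m=\|u\|_2$, so we may
return $u$ and $J=\emptyset$.

Otherwise Lemma~\ref{lem:smooth} applies. Let $G(u)=f(u)-\|u\|_2^2$ and
$\beta=1/(30m^8)$. Start from $u=0$ and repeat:
\begin{enumerate}
\item Let $J=\{i:|u_i|<1\}$. Compute a symmetric estimate $\hat H$ of $H(u)$ to
within $1$.
\item If $z^\top\hat Hz\le4$ for every unit vector $z$ supported on $J$, stop.
Otherwise take such a $z$ with $z^\top\hat Hz>4$.
\item Estimate $G(u+\beta z)$ and $G(u-\beta z)$ to within $\beta^2/4$, and move
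to the point with the larger estimate.
\end{enumerate}
Only coordinates in $J$ move, so $u$ stays in $[-2,2]^m$. Assume for now that
all estimates are accurate. In step 3 we then have $z^\top H(u)z>3$. By (c),
the remainder in the second-order Taylor expansion is at most
$180m^8\beta^3/6=\beta^2$. Therefore
\[
\tfrac12\big(G(u+\beta z)+G(u-\beta z)\big)
\ge G(u)+\beta^2z^\top H(u)z-2\beta^2\ge G(u)+\beta^2 .
\]
Each move thus increases $G$ by at least $\beta^2/2$. As $G(0)\ge0$ and
$G\le9m^3$, there are at most $18m^3/\beta^2$ moves. We impose this as a cap.
By (d) and a union bound, all estimates can then be made accurate with
probability $1-\delta$ in polynomial time.

When we stop, (b) gives $\gamma\|Az\|^2\le z^\top H(u)z\le5$ for all unit
vectors $z$ supported on $J$. This is the first claim in \eqref{eq:search}. If
$J=[m]$, return $u=0$, and the other two claims are trivial. If not, return the
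current $u$, which has $\|u\|_2^2\ge m-|J|\ge1$. Since $G(u)\ge0$, (a) gives
$\|Au\|\ge\|u\|_2-\frac12\ge\frac12\|u\|_2$.
\end{proof}

\section{Efficient Recovery Algorithms}\label{sec:alg}

We now prove Theorems~\ref{thm:main} and~\ref{thm:kappa}. One recursive
procedure serves for both, and it accesses the norm only through the test
defined below. We write $\mu_T$ for the mean of the points indexed by $T$, and
$\|x\|_M=\sqrt{x^\top Mx}$ for $M\succeq0$.

\begin{definition}[Test]
Let $\sM$ be a family of positive semidefinite matrices, and let $K\ge1$. A
\emph{$K$-test for $\sM$} takes $a_1,\dots,a_m$ and $t,\delta>0$, and runs in time
$\mathrm{poly}(m,d,1/\delta)$. With probability at least $1-\delta$ it returns
either
\begin{itemize}
\item a \emph{core}: a set $J$ with $|J|\ge m/2$ and $\|A_J\|_\op\le Kt$; or
\item a \emph{witness}: a matrix $M\in\sM$ with $\sum_i\|a_i\|_M\ge t\sqrt m$.
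\end{itemize}
\end{definition}

\subsection{Recovery by Random Cuts}

\begin{proposition}\label{prop:recover}
Suppose that we have a $K$-test for $\sM$. Let $|S|\ge\alpha n$, let $S$ have
$1$st moments bounded by $\sigma$, and assume that
\begin{equation}\label{eq:good}
\frac1{|S|}\sum_{i\in S}\|x_i-\mu\|_M\le\sigma\quad\text{for all }M\in\sM .
\end{equation}
Then Algorithm~1 runs in polynomial time and outputs at most $4/\alpha$ points.
With probability at least $\frac23$, one of them is within
$\oo(K\sigma/\sqrt\alpha)$ of $\mu$.
\end{proposition}

A witness is turned into a cut by a random hyperplane. The next lemma is
standard, and is proved in Appendix~\ref{app:cut}.

\begin{lemma}\label{lem:cut}
Suppose that $\|x_i-\mu_T\|_M>0$ for some $i\in T$. In expected polynomial time
one can sample a partition of $T$ into two nonempty parts such that, for some
$Z>0$, each pair $i,j\in T$ is separated with probability $\|x_i-x_j\|_M/Z$.
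\end{lemma}

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1.} Let $\rho=512\sigma$. Maintain a collection of disjoint
\emph{pieces}, initially just $[n]$. While some piece $T$ has size
$m\ge\alpha n/2$:
\begin{enumerate}
\item Run the test on $(x_i-\mu_T)_{i\in T}$ with $t=\rho(nm)^{1/4}$ and
$\delta=1/(24n)$. Halt if it returns a set of fewer than $m/2$ points, or a
matrix that violates the witness inequality.
\item If it returns a core $J$, add $\mu_T$ to the output list and replace $T$ by
$T\setminus J$.
\item If it returns a witness $M$, replace $T$ by the two parts given by
Lemma~\ref{lem:cut}.
\end{enumerate}}}
\end{center}

\begin{proof}[Proof of Proposition~\ref{prop:recover}]
The cores are disjoint and have at least $\alpha n/4$ points each, so the list
has at most $4/\alpha$ elements. Each iteration decreases the sum of $2|T|-1$
over nonempty pieces, so there are fewer than $2n$ iterations. The test
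therefore errs with total probability at most $\frac1{12}$. For the analysis, we
stop the process at its first error.

We show that few pairs in $S$ are cut apart, that some core must then contain
many points of $S$, and that such a core yields a good estimate.

\paragraph{Few good pairs are cut.}
Let $N$ be the number of ordered pairs in $S\times S$ that are separated in
step 3 during the whole process. Consider the potential
\[
\Phi=\sum_{\text{pieces }T}|S\cap T|\,(|T|/n)^{1/4}.
\]
It starts at $|S|$, never increases, and stays nonnegative. Condition on the
history up to a step at which a piece $T$ of size $m$ is cut using a witness
$M$. By the triangle inequality and \eqref{eq:good}, the expected increase in
$N$ is
\begin{equation}\label{eq:loss}
\frac1Z\sum_{i,j\in S\cap T}\|x_i-x_j\|_M\le\frac{2\sigma|S|\,|S\cap T|}{Z}.
\end{equation}
Fix $i\in S\cap T$, and let $D_i$ be the number of points of $T$ that the cut
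separates from $i$. Since $m\|x_i-\mu_T\|_M\le\sum_{k\in T}\|x_i-x_k\|_M$, we
have
\[
t\sqrt m\le\sum_{k\in T}\|x_k-\mu_T\|_M
\le2\sum_{k\in T}\|x_k-x_i\|_M=2Z\,\bE[D_i].
\]
By concavity, the contribution of $i$ to $\Phi$ drops by at least
$D_i/(4n^{1/4}m^{3/4})$. As $t\sqrt m=\rho n^{1/4}m^{3/4}$, the expected decrease
in $\Phi$ is at least
\begin{equation}\label{eq:gain}
\frac{\rho\,|S\cap T|}{8Z}.
\end{equation}
The ratio of the bound in \eqref{eq:loss} to \eqref{eq:gain} is
$16\sigma|S|/\rho=|S|/32$. Summing over steps gives $\bE[N]\le|S|^2/32$. Hence,
with probability at least $1-\frac14-\frac1{12}=\frac23$, the test never errs
and $N<|S|^2/8$. We assume this from now on.

\paragraph{Some core is rich.}
Call a core $J$, taken from a piece of size $m$, \emph{rich} if
\[
|J\cap S|\ge\tfrac1{14}|S|\sqrt{m/n}.
\]
Suppose that no core is rich. Follow a chain of pieces starting at $[n]$. After
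a core is removed, pass to the remainder. After a cut, pass to the part with
more points of $S$, breaking ties arbitrarily. Stop at the first piece with
fewer than $|S|/2$ points of $S$. Such a piece is reached, because every piece
with at least $|S|/2\ge\alpha n/2$ points is processed.

Removing a core at least halves the piece. So the number of points of $S$ that
the chain loses to cores is at most
$\frac1{14}|S|\sum_{k\ge0}2^{-k/2}<\frac14|S|$. It therefore loses more than
$|S|/4$ points of $S$ to cuts. When such a point leaves, it is separated from at
least $|S|/4$ points of $S$ that stay. These unordered pairs are distinct, so
$N\ge2(|S|/4)^2=|S|^2/8$, a contradiction.

\paragraph{A rich core gives a good estimate.}
Let $J$ be a rich core taken from a piece $T$ of size $m$, and let $U=J\cap S$.
Applying \eqref{eq:op} to the vector $\bi_U/|U|$ gives
\[
\|\mu_U-\mu_T\|^2\le\frac{K^2t^2}{|U|}
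\le\frac{14K^2\rho^2\sqrt{nm}}{|S|\sqrt{m/n}}\le\frac{14K^2\rho^2}{\alpha}.
\]
The first moment bound and $m\ge\alpha n/2$ give
\[
\|\mu_U-\mu\|\le\frac{\sigma|S|}{|U|}\le14\sigma\sqrt{n/m}
\le14\sigma\sqrt{2/\alpha}.
\]
So the listed point $\mu_T$ is within $\oo(K\sigma/\sqrt\alpha)$ of $\mu$.
\end{proof}

\subsection{Implementing the Test}

Each of the conditions in Definition~\ref{def:norm} supplies a test.

\begin{lemma}\label{lem:test-sc}
A $\gamma$-strongly convex norm given by an oracle has a $6\sqrt{5/\gamma}$-test
for $\sM=\{vv^\top:\|v\|_*\le1\}$.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:search} with $6t$ in place of $t$. If $|J|\ge m/2$,
then $J$ is a core. Otherwise let $v$ be the oracle's answer at $Au$. Then
\[
2\sum_i|\ip{a_i}{v}|\ge\ip{Au}{v}=\|Au\|\ge3t\|u\|_2\ge3t\sqrt{m/2}
\ge2t\sqrt m,
\]
so $vv^\top$ is a witness.
\end{proof}

\begin{lemma}\label{lem:test-kappa}
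Let $\sP$ be a convex set of positive semidefinite matrices that satisfies the
first inequality in \eqref{eq:kappa} and admits polynomial-time linear
maximization. Then there is a deterministic $2$-test for $\sP$.
\end{lemma}

\begin{proof}
Maintain loads $\ell_i\in[0,1]$, initially $0$, and let $J=\{i:\ell_i<1\}$.
While $|J|\ge m/2$, find $M\in\sP$ maximizing $\sum_{i\in J}\|a_i\|_M^2$. If the
maximum is at most $4t^2$, return $J$, which is a core by \eqref{eq:kappa} and
\eqref{eq:op}. Otherwise add $\lambda\|a_i\|_M^2$ to $\ell_i$ for every $i\in J$,
where $\lambda>0$ is as large as possible subject to $\ell_i\le1$. Each round
removes an index from $J$, so there are at most $m$ rounds.

Suppose that we reach $|J|<m/2$, having used the pairs $(\lambda_k,M_k)$. Let
$W=\sum_k\lambda_k$ and $\bar M=\frac1W\sum_k\lambda_kM_k\in\sP$. Round $k$ adds
more than $4t^2\lambda_k$ to the total load, so $4t^2W\le m$. Every $i\notin J$
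has load $1$, and hence $\|a_i\|_{\bar M}^2\ge1/W\ge4t^2/m$. There are more than
$m/2$ such $i$, so $\bar M$ is a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
Let $\Sigma$ be the covariance matrix of $S$. For $M\in\sP$, the Cauchy--Schwarz
inequality and \eqref{eq:kappa} give
$\frac1{|S|}\sum_{i\in S}\|x_i-\mu\|_M\le\ip{\Sigma}{M}^{1/2}\le\sigma\sqrt\kappa$.
The $1$st moments of $S$ are bounded by $\sigma\le\sigma\sqrt\kappa$. Apply
Proposition~\ref{prop:recover} with Lemma~\ref{lem:test-kappa}, and with
$\sigma\sqrt\kappa$ in place of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\alpha<\frac34$]
The set $S$ has $1$st moments bounded by $\sigma$, which is exactly
\eqref{eq:good} for the family in Lemma~\ref{lem:test-sc}. So
Proposition~\ref{prop:recover} gives error $\oo(\sigma/\sqrt{\gamma\alpha})$.
This is $\oo(\sigma\sqrt\xi)$ because $1-\alpha>\frac14$.
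\end{proof}

\subsection{Recovery when $\alpha\approx1$}\label{sec:small-eps}

When $S$ is a large majority we keep a single piece, and use the vector $u$ of
Proposition~\ref{prop:search} to decide which point to delete.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $\alpha=1-\epsilon\ge\frac34$]
Define
\[
\eta=\min(\epsilon/\gamma,\tfrac14)\ge\epsilon,\qquad
\omega=\sigma\eta^{1-1/r},\qquad t=240\,\omega\sqrt{n/\eta}.
\]
The exponent conjugate to $r$ is at least $2$. So H\"older's inequality gives
\begin{equation}\label{eq:holder}
\sum_{i\in S}|w_i|\,|\ip{x_i-\mu}{v}|\le n\omega
\quad\text{whenever }\|w\|_\infty\le1,\ \|w\|_2^2\le\eta n,\ \|v\|_*\le1 .
\end{equation}
Start from $T=[n]$ and repeat:
\begin{enumerate}
\item Apply Proposition~\ref{prop:search} to $(x_i-\mu_T)_{i\in T}$ with this $t$
and $\delta=1/(9n)$. If $|T\setminus J|\le\eta n$, output $\mu_J$ (or $0$ if $J$
is empty) and stop.
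\item Otherwise let $v$ be the oracle's answer at $Au$, let $c$ be a median of
$(\ip{x_i}{v})_{i\in T}$, and let $\bar u$ be the average entry of $u$. For
$i\in T$ set
\[
w_i=\frac{\sqrt{\eta n}}{4\|u\|_2}(u_i-\bar u),\qquad
\tau_i=|w_i|\,|\ip{x_i}{v}-c| .
\]
Delete one index $i$ from $T$, chosen with probability proportional to $\tau_i$.
\end{enumerate}
There are at most $n$ rounds, so \eqref{eq:search} fails in some round with
probability at most $\frac19$. (If a failure leaves step 2 undefined, output
$0$.) For the analysis, we stop at the first failure, or as soon as more than
$\epsilon n/2$ points of $S$ have been deleted.

\paragraph{Deletions mostly hit outliers.}
In step 2 we have $\|u\|_2^2>\eta n$. Hence $\|w\|_\infty\le1$ and
$\|w\|_2^2\le\eta n/16$. Both the $w_i$ and the $x_i-\mu_T$ sum to zero over
$T$, so
\[
\sum_{i\in T}\tau_i\ge\sum_{i\in T}w_i(\ip{x_i}{v}-c)
=\frac{\sqrt{\eta n}}{4\|u\|_2}\|Au\|\ge\frac{t\sqrt{\eta n}}{8}=30n\omega .
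\]
Next, $|S\cap T|\ge5n/8$ and $|T\setminus S|\le n/4$. Each closed half-line with
endpoint $c$ therefore contains $\ip{x_i}{v}$ for at least
$|T|/2-|T\setminus S|\ge3n/16$ indices $i\in S$. The first moment bound gives
$|c-\ip{\mu}{v}|\le16\sigma/3$. We also have $\|w\|_1\le n\sqrt\eta/4$ and
$\sigma\sqrt\eta\le\omega$. Together with \eqref{eq:holder}, this yields
\[
\sum_{i\in S\cap T}\tau_i\le n\omega+\tfrac43n\sigma\sqrt\eta\le3n\omega .
\]
So each deletion is at least nine times as likely to hit an outlier as a point
of $S$. There are at most $\epsilon n$ outliers, so the expected number of
deleted points of $S$ is at most $\epsilon n/9$. It exceeds $\epsilon n/2$ with
probability at most $\frac29$. Thus, with probability at least $\frac23$, the
algorithm stops in step 1 with \eqref{eq:search} valid and
$|S\setminus T|\le\epsilon n/2$.

\paragraph{Analyzing the output.}
Let $U=J\cap S$. Then $|S\setminus U|\le\frac32\eta n$, so $|U|\ge3n/8$. We have
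$\sum_{i\in U}(x_i-\mu)=-\sum_{i\in S\setminus U}(x_i-\mu)$. Applying
\eqref{eq:holder} to $\sqrt{2/3}\,\bi_{S\setminus U}$ therefore gives
$\|\mu_U-\mu\|\le4\omega$.

The vector $z=\bi_U/|U|-\bi_J/|J|$ is supported on $J$, and it satisfies
$Az=\mu_U-\mu_J$ and
$\|z\|_2^2=|J\setminus U|/(|U||J|)\le64\epsilon/(9n)$. By \eqref{eq:search} and
$\eta\le\epsilon/\gamma$,
\[
\|\mu_J-\mu\|\le4\omega+t\sqrt{5/\gamma}\,\|z\|_2
=\oo\Big(\omega\sqrt{\frac{\epsilon}{\gamma\eta}}\Big).
\]
This is $\oo(\sigma(\epsilon/\gamma)^{1-1/r})$ if $\eta=\epsilon/\gamma$, and
$\oo(\sigma\sqrt{\epsilon/\gamma})$ if $\eta=\frac14$. Since
$\epsilon/\gamma\le\xi$, the theorem follows.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We prove Theorem~\ref{thm:lower} in two cases. When $\gamma>\alpha/8$, the data
do not determine the mean well enough. When $\gamma\le\alpha/8$, we encode $S$ in
a part of the norm that the algorithm cannot find.

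\subsection{An Information-Theoretic Bound for $\gamma>\alpha/8$}

Let $d=10L$ and $\|x\|^2=(1-\gamma)\|x\|_\infty^2+\gamma\|x\|_2^2$. Then
$\|x\|_\infty\le\|x\|\le\|x\|_2$. The first summand is convex and the second
contributes $\gamma\|y\|_2^2\ge\gamma\|y\|^2$ to \eqref{eq:sc}, so this norm is
$\gamma$-strongly convex.

Since $\alpha$ is rational, we can choose points in $\{0,1\}^d$, with
repetitions, whose empirical distribution has independent
$\mathrm{Bernoulli}(\alpha)$ coordinates. Let $S_j$ consist of the $\alpha n$
points whose $j$th coordinate is $1$. The means of $S_1,\dots,S_d$ are at
pairwise distance at least $1-\alpha$.

Within $S_j$ the coordinates are independent. Each has variance at most
$\alpha(1-\alpha)$ and mean absolute deviation at most $2\alpha(1-\alpha)$. By
\eqref{eq:first} and $\|x\|\le\|x\|_\infty+\sqrt\gamma\|x\|_2$, the $1$st moments
of $S_j$ are bounded by
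\[
2\alpha(1-\alpha)+\sqrt{\gamma\alpha(1-\alpha)}
\le7\sqrt{\gamma\alpha(1-\alpha)}=:\sigma,
\]
where we used $\alpha<8\gamma$. Since $\|v\|_2\le\|v\|_*$, the variance of $S_j$
is at most $\alpha(1-\alpha)$. This is at most $\sigma^2$ when
$\gamma\ge\frac1{49}$.

Any point is at distance less than $(1-\alpha)/2=\sigma\sqrt\xi/14$ from at most
one of the $d$ means. The input does not depend on $j$. So for some $j$, the
list comes this close to the mean of $S_j$ with probability at most $L/d=0.1$.
\qed

\subsection{An Oracle Bound for $\gamma\le\alpha/8$}

Let $c_q=(\alpha(1-\alpha)^q+(1-\alpha)\alpha^q)^{1/q}$. As
$c_2=\sqrt{\alpha(1-\alpha)}$, we can fix $q\in(2,3]$ with
$c_q\le2\sqrt{\alpha(1-\alpha)}$. The conjugate exponent $p$ lies in
$[\frac32,2)$, so the $\ell_p$-norm is $\frac12$-strongly convex \cite{BCL94}.
For $z\ne0$, let $z^*$ be the gradient of the $\ell_p$-norm at $z$. It is
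continuous in $z$, and $\|z^*\|_q=1$.

Let $d=n$ be large with $\alpha n$ an integer, and let $x_i=e_i-\frac1n\bi$.
Choose $S$ uniformly among the sets of size $\alpha n$. Put $w=\bi_S-\alpha\bi$,
so that $\mu=w/(\alpha n)$ and $\|w\|_q=c_qn^{1/q}$. Let $h=w/\|w\|_q$ and
$\Delta=\ip{\mu}{h}$. From $\|w\|_2^2=\alpha(1-\alpha)n$ and
$\|w\|_p\le n^{1/p-1/2}\|w\|_2$ we get
\begin{equation}\label{eq:delta}
\|\mu\|_p\le n^{-1/q}\sqrt{(1-\alpha)/\alpha}\le2\Delta .
\end{equation}

\paragraph{The norm.}
Let $\Lambda=1/(2\sqrt\gamma)\ge1$, and define
\[
Q(x)=\tfrac14\big(\alpha\|x\|_p^2+\ip xh^2\big),\qquad
b(x)=\sqrt{\|x\|_p^2-Q(x)} .
\]
Since $|\ip xh|\le\|x\|_p$, we have $b(x)^2\ge\frac12\|x\|_p^2$ and
\[
\tfrac12\big(b(x+y)^2+b(x-y)^2\big)-b(x)^2
\ge\tfrac38\|y\|_p^2-\tfrac14\ip yh^2\ge0 .
\]
So $b^2$ is convex and $b$ is a norm. For $z\ne0$ its gradient is
\begin{equation}\label{eq:grad}
\nabla b(z)=\frac{(1-\alpha/4)\|z\|_p\,z^*-\frac14\ip zh\,h}{b(z)},
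\end{equation}
and $|\ip{\nabla b(z)}{x}|\le b(x)$, with equality at $x=z$. Consider the open
set of \emph{generic} vectors
\[
\sG=\Big\{z\ne0:\ |\ip zh|<\frac{\|z\|_p}{8\Lambda},\quad
\sum_{i\in S}(z_i^*)^2<2\alpha n^{1-2/q}\Big\}.
\]
Our norm is given by
\[
\|x\|^2=Q(x)+\max\Big\{\Lambda|\ip xh|,\ \sup_{z\in\sG}|\ip{\nabla b(z)}{x}|\Big\}^2 .
\]
It is a norm because $\sqrt Q$ is a norm and the maximum is a seminorm. It
satisfies
\begin{equation}\label{eq:sandwich}
\tfrac\alpha4\|x\|_p^2+\Lambda^2\ip xh^2\le\|x\|^2
\le\|x\|_p^2+\Lambda^2\ip xh^2 .
\end{equation}
The function $\|x\|^2-Q(x)$ is convex, so
\[
\tfrac12\big(\|x+y\|^2+\|x-y\|^2\big)-\|x\|^2
\ge\tfrac\alpha8\|y\|_p^2+\tfrac14\ip yh^2\ge\gamma\|y\|^2 ,
\]
where we used $\gamma\le\alpha/8$, $\gamma\Lambda^2=\frac14$ and
\eqref{eq:sandwich}. Thus the norm is $\gamma$-strongly convex.

For $x\in\sG$ the maximum in the definition equals $b(x)$, so $\|x\|=\|x\|_p$.
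As $\sG$ is open, the oracle must answer $x^*$ at such a point. At $x=0$ we let
it answer $0$.

\paragraph{$S$ has bounded variance.}
Let $y=\sum_{i\in S}u_i(x_i-\mu)$ with $\|u\|_2\le1$. As
$x_i-\mu=e_i-\bi_S/|S|$, the vector $y$ is supported on $S$, has sum zero, and
satisfies $\|y\|_2\le1$. Hence $\ip yh=0$ and
$Q(y)\le\frac\alpha4n^{2/p-1}=\frac\alpha4n^{1-2/q}$. For $z\in\sG$,
\eqref{eq:grad} and the Cauchy--Schwarz inequality give
\[
\ip{\nabla b(z)}{y}^2\le2\ip{z^*}{y}^2\le4\alpha n^{1-2/q}.
\]
So $\|y\|^2\le9n^{-2/q}|S|$. By \eqref{eq:op}, $S$ has variance at most
$\sigma^2$ for $\sigma=3n^{-1/q}$, and its $1$st moments are bounded by $\sigma$
as well.

\paragraph{Generic points are far from $\mu$.}
Let $z\in\sG\cup\{0\}$. If $\|z\|_p\le4\Lambda\Delta$, then
$|\ip zh|\le\Delta/2$, and so
$\|z-\mu\|\ge\Lambda|\ip{z-\mu}{h}|\ge\Lambda\Delta/2$. Otherwise
$\|z\|>4\Lambda\Delta$, while $\|\mu\|\le2\Delta+\Lambda\Delta\le3\Lambda\Delta$
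by \eqref{eq:delta} and \eqref{eq:sandwich}. In both cases
\begin{equation}\label{eq:far}
\|z-\mu\|\ge\tfrac12\Lambda\Delta\ge\tfrac18n^{-1/q}\sqrt\xi
=\tfrac1{24}\sigma\sqrt\xi .
\end{equation}

\paragraph{The algorithm sees only generic points.}
Fix $z$ with $\|z\|_p=1$, independently of $S$. Then $\|z\|_2\le1$,
$\|z^*\|_4\le1$ and $\|z^*\|_2^2\le n^{1-2/q}$. Suppose for a moment that each
index joins $S$ independently with probability $\alpha$. Hoeffding's inequality
gives
\begin{align*}
\Pr\big[|\ip{z}{\bi_S-\alpha\bi}|\ge c_qn^{1/q}/(8\Lambda)\big]
&\le2\exp(-\gamma c_q^2n^{2/q}/8),\\
\Pr\Big[\sum_{i\in S}(z_i^*)^2\ge2\alpha n^{1-2/q}\Big]
&\le\exp(-2\alpha^2n^{2-4/q}).
\end{align*}
The value $\alpha n$ is the mode of $|S|$, so conditioning on $|S|=\alpha n$
increases these probabilities by a factor of at most $n+1$. The set $\sG$ is
invariant under scaling. Therefore $\Pr[z\notin\sG]=n^{-\omega(1)}$, uniformly
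over $z\ne0$.

The points and parameters given to the algorithm do not depend on $S$. Fix its
random choices and run it with the $\ell_p$ oracle. This determines polynomially
many queries and at most $L$ outputs. With probability $1-o(1)$ over $S$, they
all lie in $\sG\cup\{0\}$. In that event the run with the oracle for $\|\cdot\|$
is identical, and every output obeys \eqref{eq:far}. Averaging over the random
choices, we find that for large $n$ some fixed $S$ defeats the algorithm with
probability at least $0.9$. This completes the proof of
Theorem~\ref{thm:lower}. \qed

\medskip
At $\alpha=\frac12$, the bounds \eqref{eq:sandwich} put this norm within a factor
$\sqrt8$ of a $\frac12$-strongly convex norm, however small $\gamma$ is. So in
Theorem~\ref{thm:main} it would not be enough for the norm to be equivalent to a
strongly convex one. In particular, the two conditions of
Definition~\ref{def:norm} cannot both be dropped.

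\section{Algorithmic Application: $\ell_p$-Norms}\label{sec:app}

For $\ell_p$-norms, Grothendieck's inequality lets us verify \eqref{eq:good}
directly from resilience.

\begin{corollary}\label{cor:lp}
Let $p\in[1,2]$. Suppose that $|S|\ge\alpha n$ and that $S$ is
$(\sigma,\frac12)$-resilient in the $\ell_p$-norm. Then a randomized
polynomial-time algorithm outputs at most $4/\alpha$ points, one of which, with
probability at least $\frac23$, satisfies
$\|\hat\mu-\mu\|_p=\oo(\sigma/\sqrt\alpha)$.
\end{corollary}

\begin{proof}
Let $q$ be conjugate to $p$. As in \cite{SCV18}, take
$\sP=\{M\succeq0:\|\mathrm{diag}(M)\|_{q/2}\le1\}$. This set contains $vv^\top$
whenever $\|v\|_q\le1$, and linear maximization over it is a tractable convex
program. So Lemma~\ref{lem:test-kappa} applies. (Maximizing only to within a
constant factor merely changes the constant $2$ in that lemma.)

Grothendieck's inequality holds with a constant less than $2$ \cite{Kri79}. That
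is, for any real matrix $B$ and Euclidean unit vectors $z_j$,
\[
\sum_i\Big\|\sum_jB_{ij}z_j\Big\|_2
\le2\max_{s\in\{\pm1\}^d}\sum_i\Big|\sum_jB_{ij}s_j\Big| .
\]
Given $M\in\sP$, write $M_{jk}=D_jD_k\ip{z_j}{z_k}$ with unit vectors $z_j$ and
$D_j=\sqrt{M_{jj}}$, so that $\|D\|_q\le1$. Take $B_{ij}=(x_i-\mu)_jD_j$ for
$i\in S$. The left side is then $\sum_{i\in S}\|x_i-\mu\|_M$. The right side is at
most $6\sigma|S|$, because $S$ has $1$st moments bounded by $3\sigma$. Now apply
Proposition~\ref{prop:recover} with $6\sigma$ in place of $\sigma$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

We have $\|Ay\|\le\sqrt m\|y\|_1\le m\|y\|_2$ for all $y$. Write
$F=\|A(u+sg)\|^2$. For $u\in[-2,2]^m$,
\begin{equation}\label{eq:F}
\sqrt F\le\|Au\|+\frac{\|g\|_2}{2\sqrt m},\qquad\|Au\|\le2m^{3/2}.
\end{equation}
Taking $L_2$ norms in \eqref{eq:F} proves (a). Taking $L_4$ norms, and using
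$\bE\|g\|_2^4\le3m^2$, gives $(\bE F^2)^{1/2}\le9m^3$.

The function $f$ is smooth, being the convolution of a Gaussian density with a
function of polynomial growth. Averaging \eqref{eq:sc} over $g$ gives
$\frac12(f(u+\theta z)+f(u-\theta z))\ge f(u)+\gamma\theta^2\|Az\|^2$. Letting
$\theta\to0$ proves (b).

Let $Y=\ip gz$, a standard Gaussian. A change of variables gives
$f(u+\theta z)=\bE[F\exp(\theta Y/s-\theta^2/(2s^2))]$. Differentiating at
$\theta=0$, we find
\[
H(u)=\frac{1}{2s^2}\,\bE[F\,(gg^\top-I)],\qquad
\frac{d^3}{d\theta^3}f(u+\theta z)\Big|_{\theta=0}
=\frac1{s^3}\,\bE[F\,(Y^3-3Y)] .
\]
As $\bE(Y^3-3Y)^2=6$, the third derivative is at most
$8m^{9/2}\cdot9m^3\cdot\sqrt6\le180m^8$ in absolute value. This is (c).

Finally, $f(u)$ and the entries of $H(u)$ are expectations of random variables
that can be sampled with one oracle call. By \eqref{eq:F}, these variables have
second moments bounded by a polynomial in $m$. Sample averages and Chebyshev's
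inequality, with accuracy $\zeta/m$ for each entry, give (d). \qed

\section{Proof of Lemma~\ref{lem:cut}}\label{app:cut}

Let $y_i=M^{1/2}(x_i-\mu_T)$ and $R=\max_{i\in T}\|y_i\|_2>0$. Draw $g$ uniformly
from the Euclidean unit sphere and $\theta$ uniformly from $[-R,R]$. Split $T$
according to whether $\ip{y_i}{g}\le\theta$. A pair $i,j$ is separated with
probability
\[
\frac{\bE|\ip{y_i-y_j}{g}|}{2R}=\frac{\bE|g_1|}{2R}\,\|x_i-x_j\|_M .
\]
The $y_i$ average to zero, so two of them are at distance at least $R$. Also
$\bE|g_1|\ge\bE g_1^2=1/d$. Both parts are therefore nonempty with probability at
least $1/(2d)$. Resample until this happens. Conditioning on this event divides
every separation probability by the same number. \qed

\end{document}
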